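\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathbb C}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title[Convergence Rates in Non-Self-Adjoint Topology Optimization]{Convergence Rates for a Penalty Method in Non-Self-Adjoint Topology Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove error estimates for the penalty method of Gong and Ye for compliant mechanism design. The method uses binary designs on a mesh of size $h$ and a nonlocal perimeter of width $\ep$, and its known convergence theory is qualitative. On shape-regular meshes, and without assuming any regularity of the optimal designs, we bound the error in the optimal value by $C((\ep+h)^\alpha+(h/\ep)^2)$, where $\alpha>0$ is determined by the Meyers exponent of the elasticity system. We also obtain estimates for local minimizers and $\Gamma$-convergence in the energy space. On Cartesian grids we compute the exact coefficient of $(h/\ep)^2$, and we show that the method $\Gamma$-converges to the intended problem if and only if $h/\ep\to0$. The main tool is a positive mollifier of width comparable to $\ep$ that converts the nonlocal total variation into the local one with constant exactly one.
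\end{abstract}

\maketitle

\section{Introduction}

Topology optimization seeks the best placement of material in a design domain, with no restriction on the number of holes or components. Such problems need not have solutions, and a classical remedy is to penalize the perimeter of the design \cite{AmBu}. Methods of threshold dynamics type replace the perimeter by a convolution functional of small width $\ep$, which is cheap to evaluate and $\Gamma$-converges to the perimeter \cite{AlBe,Po,EO}. A computation then involves two small parameters, the width $\ep$ and the mesh size $h$.

Compliant mechanism design is the standard non-self-adjoint example. Its objective is a displacement under one load tested against another, and in general it is neither monotone nor convex nor concave in the design. Gong and Ye \cite{GY} gave an exact penalty formulation of this problem in the stress variables. Their main convergence theorem, in the version of March 2026, asserts that the discrete problems $\Gamma$-converge to the perimeter-penalized problem when the spaces are nested and the stresses converge strongly in $L^s$, $s>2$. They deduce a convergence statement for local minimizers along suitably chosen widths. These results give no rate. The finite element analyses of density-based models in \cite{PS,Pa} are also qualitative, and rates are listed as an open question in \cite{Pa}.

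Quantitative results exist for related problems. For convex total variation problems we refer to \cite{CC,DM}. For integer-valued controls, Schiemann and Manns \cite{SM} recover the perimeter from a two-mesh discretization, with a recovery error of first order in the ratio of the two scales. The closest work on lower bounds is that of Garc\'ia Trillos, Murray and Thorpe \cite{GMT} on Cheeger cuts on manifolds. They pass from a nonlocal to a local perimeter by mollifying and thresholding, and we follow this strategy. For Dirichlet energies the mollifier can be matched to the kernel \cite{BIK}. Lacking such a mollifier for the total variation, they introduce an additional length scale and obtain an error $\ep^{1/3}$ \cite[Theorem 2.2 and Remark 2.4]{GMT}.

In this paper we turn the convergence theorem of \cite{GY} into an error estimate. We obtain the following results.
\begin{enumerate}
\item The discrete and continuous optimal values $m_{h,\ep}$ and $m$ satisfy
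\[
-C(\ep+h)^\alpha\le m_{h,\ep}-m\le C\big((\ep+h)^\alpha+(h/\ep)^2\big)
\]
on all shape-regular meshes (Theorem \ref{thm:value}). Here $\alpha=1-2/p$, and $p>2$ is a Meyers exponent. The choice $\ep=h^{2/(2+\alpha)}$ gives the rate $h^{2\alpha/(2+\alpha)}$. Local minimizers obey a corresponding estimate (Theorem \ref{thm:local}). If $h/\ep\to0$, then $\Gamma$-convergence holds for weakly convergent stresses in $L^2$, without nested spaces (Theorem \ref{thm:gamma}).
\item In Euclidean space, a mollifier with constant exactly one exists (Lemma \ref{lem:moll}). With it, the passage from the nonlocal to the local perimeter costs only $O(\ep)$, in any Lipschitz domain and under the volume constraint (Proposition \ref{prop:down}).
\item On Cartesian grids, $m_{h,\ep}-m=(c_*+o(1))(h/\ep)^2+O(\ep^\alpha)$ as $h/\ep\to0$. The constant $c_*$ is explicit and depends on the arithmetic of the normals of an optimal design (Theorem \ref{thm:exact}). The condition $h/\ep\to0$ is necessary for $\Gamma$-convergence to the intended problem (Theorem \ref{thm:grid}). In particular, the choice $\ep=h$ leads to a crystalline perimeter.
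\end{enumerate}
It is well known that lattice energies of finite range have crystalline limits \cite{ABC,CGL,BC}. What we add on grids is an error bound that is uniform in $h/\ep$, together with the expansion in this ratio.

Section \ref{sec:problem} describes the three optimization problems and eliminates the stresses. Section \ref{sec:theory} proves the error estimates. Section \ref{sec:sharp} treats Cartesian grids and gives examples in which each of the two error terms is attained. Section \ref{sec:conclusion} discusses what remains open.

\section{The penalty method for compliant mechanism problems}\label{sec:problem}

We use the conventions of the revised version of \cite{GY}. Designs are extended by zero, and all convolutions and perimeters are taken in $\R^d$. We write $\|\cdot\|_1$ for the norm of $L^1(\R^d)$.

\subsection{Problem description}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be closed and nonempty, with
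\begin{equation}\label{eq:thick}
\mathcal H^{d-1}(\Gamma_D\cap B_r(x))\ge c\,r^{d-1}\qquad(x\in\Gamma_D,\ 0<r\le1).
\end{equation}
This holds whenever $\Gamma_D$ is a finite union of faces of a mesh. Korn's inequality is then valid on $V=\{w\in H^1(\Omega)^d: w=0\text{ on }\Gamma_D\}$. Put $\Gamma_N=\partial\Omega\setminus\Gamma_D$. Given $q_{\rm in},q_{\rm out}\in L^2(\Gamma_N)^d$, let $\ell_{\rm in}(w)=\int_{\Gamma_N}q_{\rm in}\cdot w$ and $\ell_{\rm out}(w)=\int_{\Gamma_N}q_{\rm out}\cdot w$.

Let $E_0$ be symmetric and positive definite on symmetric matrices, and let $0<E_{\min}\le E_{\max}$. A \emph{density} is a measurable function $\theta:\R^d\to[0,1]$. With $e(w)$ the symmetric gradient, set
\[
A(\theta)=\frac{\theta}{E_{\max}}+\frac{1-\theta}{E_{\min}},\qquad \CC(\theta)=\frac{E_0}{A(\theta)},\qquad a(\theta;u,w)=\int_\Omega\CC(\theta)e(u):e(w).
\]

When $h>0$, we assume that $\Omega$ is a polytope with a conforming mesh and that $\Gamma_D$ is a union of faces. The mesh is either a shape-regular simplicial mesh of maximal diameter $h$, or a Cartesian grid of side $h$. The space $V_h\subset V$ is a Lagrange finite element space of fixed degree. We also allow $h=0$, which means that there is no mesh and $V_0=V$. The state and the adjoint state $u_h(\theta),v_h(\theta)\in V_h$ solve
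\[
a(\theta;u_h,w)=\ell_{\rm in}(w),\qquad a(\theta;v_h,w)=\ell_{\rm out}(w)\qquad\forall w\in V_h.
\]
The objective and the stresses are
\[
J_h(\theta)=\ell_{\rm out}(u_h(\theta)),\qquad \Sigma_h(\theta)=(\sigma_h(\theta),\varrho_h(\theta))=\big(\CC(\theta)e(u_h),\CC(\theta)e(v_h)\big).
\]
For $h=0$ we write $u,v,J,\Sigma$. By coercivity, $J_h(\theta)$ is bounded and $\Sigma_h(\theta)$ is bounded in $L^2$, uniformly in $h$ and $\theta$.

For $\beta\in(0,1]$, let $\U_0$ be the set of measurable $\chi:\R^d\to\{0,1\}$ that vanish outside $\Omega$ and satisfy $\int\chi\le\beta|\Omega|$. Let $\U=\U_0\cap BV(\R^d)$, and for $h>0$ let $\U_h$ consist of the cellwise constant elements of $\U_0$. The set $S_h$ of equilibrated stresses consists of the pairs $(\sigma,\varrho)$ of symmetric $L^2$ tensor fields with
\[
\int_\Omega\sigma:e(w)=\ell_{\rm in}(w),\qquad\int_\Omega\varrho:e(w)=\ell_{\rm out}(w)\qquad\forall w\in V_h.
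\]
Thus $S:=S_0\subset S_h$ and $\Sigma_h(\theta)\in S_h$.

The kernel $G\in C_c^\infty(B_R)$ is radial and nonnegative, with $\int G=1$ and $G\ge g_0>0$ on some ball $B_{r_0}$. Put $G_\ep=\ep^{-d}G(\cdot/\ep)$, $f^\ep=G_\ep*f$ and $C_G=2/\int G(z)|z_d|\,dz$. We write
\[
\TV(f)=|Df|(\R^d),\qquad \TV_\ep(f)=\frac{C_G}{2\ep}\int G_\ep(y)\,\|f(\cdot+y)-f\|_1\,dy .
\]
In the notation of \cite{GY}, $\TV_\ep=C_GP_{G_\ep}/\ep$.

Let $\langle\sigma,\varrho\rangle_\theta=\int_\Omega\CC(\theta)^{-1}\sigma:\varrho$, with norm $|\cdot|_\theta$. Fix $\lambda\ge1/2$ and $\gamma>0$, put $\bar\gamma=\gamma/C_G$, and define
\[
L_h(\theta,\sigma,\varrho)=\langle\sigma,\varrho\rangle_\theta+\lambda\big(|\sigma|_\theta^2+|\varrho|_\theta^2-|\sigma_h(\theta)|_\theta^2-|\varrho_h(\theta)|_\theta^2\big).
\]
The original problem $Q$ and its approximations $P_h$ are
\begin{align*}
Q:&\quad\text{minimize}\quad \LL(\chi,\sigma,\varrho)=L_0(\chi,\sigma,\varrho)+\bar\gamma\TV(\chi)&&\text{over }\U\times S,\\
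P_h:&\quad\text{minimize}\quad \LL_{h,\ep}(\chi,\sigma,\varrho)=L_h(\chi^\ep,\sigma,\varrho)+\bar\gamma\TV_\ep(\chi)&&\text{over }\U_h\times S_h.
\end{align*}
Here $P_0$ is the continuous nonlocal problem, and $P_h$ with $h>0$ is the discrete problem.

\subsection{Elimination of the stress variables}
The following identity is the exact penalty argument of \cite{GY}, written for $V_h$. For $(\sigma,\varrho)\in S_h$ put $(\hat\sigma,\hat\varrho)=(\sigma,\varrho)-\Sigma_h(\theta)$. Both $\hat\sigma$ and $\hat\varrho$ annihilate $e(V_h)$, so they are orthogonal to $\sigma_h(\theta)$ and $\varrho_h(\theta)$ for $\langle\cdot,\cdot\rangle_\theta$. Hence
\begin{equation}\label{eq:split}
L_h(\theta,\sigma,\varrho)=J_h(\theta)+\tfrac12|\hat\sigma+\hat\varrho|_\theta^2+(\lambda-\tfrac12)\big(|\hat\sigma|_\theta^2+|\hat\varrho|_\theta^2\big).
\end{equation}
Minimizing over the stresses therefore leaves
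\[
F(\chi)=J(\chi)+\bar\gamma\TV(\chi),\qquad F_{h,\ep}(\chi)=J_h(\chi^\ep)+\bar\gamma\TV_\ep(\chi).
\]
The same is true if $S_h$ is replaced by any subset that contains the finite element stresses. The optimal values are $m=\inf_\U F$ and $m_{h,\ep}=\inf_{\U_h}F_{h,\ep}$.

Throughout the paper,
\[
\eta=\ep+h,\qquad\tau=h/\ep .
\]
Constants may depend on the data, on $G$, on the shape regularity, and on a bound $B$ for the total variation when one is given. They never depend on $h$, $\ep$, $\lambda$ or the weight $M$ used below. We always assume that $\eta\le1$ is smaller than a threshold with the same dependence.

\section{Theoretical analysis of convergence rates}\label{sec:theory}

We associate with every discrete design a nearby design for $Q$ whose cost is almost as low, and conversely. We first collect known tools, then treat the perimeter and the elastic term separately, and finally combine the estimates.

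\subsection{Mathematical tools}
Call a norm $\varphi$ on $\R^d$ \emph{admissible} if $|\nu|\le\varphi(\nu)\le\sqrt d\,|\nu|$, and put $\TV_\varphi(f)=\int\varphi(Df/|Df|)\,d|Df|$. This functional is lower semicontinuous in $L^1$ and satisfies the coarea formula. For $f\in BV(\R^d)$ we have $\|f(\cdot+y)-f\|_1\le|y\cdot Df|(\R^d)$. If $f$ vanishes outside $\Omega$, its cellwise average $\Pi_hf$ satisfies $\|f-\Pi_hf\|_1\le Ch\TV(f)$ by the Poincar\'e inequality. See \cite{AFP,Ma} for these facts.

\begin{lemma}\label{lem:geo}
Let $\varphi$ be admissible and let $Y$ be a bounded set of finite perimeter.
\begin{enumerate}
\item[(a)] For every $s\in\R$, $\TV_\varphi(\one_{Y\cap\{x_1<s\}})\le\TV_\varphi(\one_Y)$.
\item[(b)] There are $l_0,C_1>0$ and diffeomorphisms $\Xi_l$ of $\R^d$, $0<l\le l_0$, all depending only on $\Omega$, such that $\Xi_l$ maps $\{\dist(\cdot,\Omega)<l\}$ into $\Omega$ and
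\[
\TV_\varphi(\one_{\Xi_lY})\le(1+C_1l)\TV_\varphi(\one_Y),\qquad\|\one_{\Xi_lY}-\one_Y\|_1\le C_1l\TV_\varphi(\one_Y).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For almost every $s$, the divergence theorem shows that the outer normal has integral $\mathcal H^{d-1}(Y\cap\{x_1=s\})e_1$ over $\partial^*Y\cap\{x_1>s\}$. Jensen's inequality gives (a) for these $s$, and lower semicontinuity gives it for all $s$.

For (b), glue the inward axes of finitely many Lipschitz charts with a partition of unity, and let $X\in C_c^\infty(\R^d)^d$ be a large multiple of the resulting field. Put $\Xi_l=\mathrm{id}+lX$. The inclusion follows from the uniform cone property. The estimates are the usual ones for a smooth perturbation of the identity \cite[Proposition 17.1 and Lemma 17.9]{Ma}.
\end{proof}

From now on, gradients of functions in $V$ are extended by zero outside $\Omega$.

\begin{lemma}\label{lem:SZ}
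For $w\in V$,
\[
\inf_{w_h\in V_h}\|w-w_h\|_{H^1}\le C\sup_{|y|\le Ch}\|\nabla w(\cdot+y)-\nabla w\|_{L^2(\R^d)}.
\]
\end{lemma}
\begin{proof}
Let $h>0$. The Scott--Zhang operator $I_h$ \cite{SZ} maps $V$ to $V_h$, reproduces affine functions and is locally stable in the $H^1$ seminorm. Hence $\|\nabla(w-I_hw)\|_{L^2(K)}\le C\|\nabla w-N\|_{L^2(K^*)}$ for each cell $K$, its patch $K^*$, and every constant matrix $N$.

Tile $\R^d$ by cubes of side $h$ and assign each cell to a cube that it meets. Its patch lies in the concentric cube $D$ of side $Ch$. Take for $N$ the mean $N_D$ of $\nabla w$ over $D$, and note that
\[
\int_D|\nabla w-N_D|^2\le Ch^{-d}\int_{|y|\le Ch}\int_D|\nabla w(x+y)-\nabla w(x)|^2\,dx\,dy .
\]
The patches have bounded overlap, and so do the cubes $D$. Summation proves the claim.
\end{proof}

The next result is the estimate of Meyers \cite{Me} for elasticity; see \cite{SW,HMW}. We recall the argument under our hypotheses.

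\begin{lemma}\label{lem:meyers}
There is $p\in(2,\infty)$ such that $\|\nabla u(\theta)\|_{L^p}+\|\nabla v(\theta)\|_{L^p}\le C$ for all densities $\theta$.
\end{lemma}
\begin{proof}
The trace maps $W^{1,2d/(d+1)}(\Omega)$ into $L^2(\partial\Omega)$. By the Poincar\'e inequality and the Hahn--Banach theorem, $\ell_{\rm in}(w)=\int_\Omega N:\nabla w$ on $V$ for some $N\in L^{2d/(d-1)}$, which we extend by zero.

Let $B_r$ be a small ball meeting $\Omega$, and let $\zeta$ be a cutoff between $B_r$ and $B_{2r}$. Choose a uniformly bi-Lipschitz image $D$ of a cube of side $r$ with $\Omega\cap B_{3r}\subset D\subset\Omega\cap B_{Cr}$. Let $c=0$ if $B_{2r}$ meets $\Gamma_D$, and let $c$ be the mean of $u$ over $D$ otherwise. Testing with $\zeta^2(u-c)\in V$ and applying Korn's inequality to $\zeta(u-c)\in V$, we get
\[
\int_{B_r}|\nabla u|^2\le Cr^{-2}\int_D|u-c|^2+C\int_{B_{2r}}|N|^2 .
\]
The Sobolev--Poincar\'e inequality gives $\|u-c\|_{L^2(D)}\le C\|\nabla u\|_{L^{2d/(d+2)}(D)}$. When $B_{2r}$ meets $\Gamma_D$, this uses that the mean of $u$ over $D$ is bounded by $Cr^{1-d}\int_D|\nabla u|$, by \eqref{eq:thick} and the trace inequality. We obtain a reverse H\"older inequality whose constants do not depend on $\theta$. Gehring's lemma \cite[Chapter V]{Gi} gives the assertion for $u$, and the proof for $v$ is the same.
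\end{proof}

We fix such a $p$ and put $\alpha=1-2/p\in(0,1)$.

\subsection{Estimates for the perimeter term}
The following mollifier bounds derivatives by finite differences in all directions at once, with constant one. Its construction combines a pointwise inequality of Bernstein type with the Euler--Maclaurin series.

\begin{lemma}\label{lem:moll}
There is a smooth function $\psi>0$ on $\R^d$, with $\int\psi=1$ and $\int|x|^2\psi<\infty$, such that $\psi_r=r^{-d}\psi(\cdot/r)$ satisfies
\begin{equation}\label{eq:moll}
\|y\cdot\nabla(\psi_r*f)\|_1\le\|f(\cdot+y)-f\|_1\qquad\text{for all } f\in L^1(\R^d),\ r>0,\ |y|\le r .
\end{equation}
\end{lemma}
\begin{proof}
Let $W(x)=(1+|x|)^{-d-3}$, so that
\begin{equation}\label{eq:peetre}
(1+|z|)^{-d-3}W(x)\le W(x-z)\le(1+|z|)^{d+3}W(x).
\end{equation}
Let $k\ge0$ be a nonzero Schwartz function whose Fourier transform has compact support, for instance $|k_0|^2$ with $\widehat{k_0}\in C_c^\infty$. Put $\psi_*=k*W$. By \eqref{eq:peetre}, $cW\le\psi_*\le CW$.

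Choose a Schwartz function $\tilde k$ whose Fourier transform equals one on the support of $\hat k$. Then $\psi_*=\tilde k*\psi_*$, and \eqref{eq:peetre} gives $|\nabla\tilde k|*\psi_*\le\kappa\psi_*$ for some $\kappa>0$. Since
\[
(y\cdot\nabla)^j\psi_*=(y\cdot\nabla\tilde k)*(y\cdot\nabla)^{j-1}\psi_*,
\]
induction gives $|(y\cdot\nabla)^j\psi_*|\le(\kappa|y|)^j\psi_*$. Let $\psi$ be the multiple of $\psi_*(\cdot/\kappa)$ with integral one. It has a finite second moment, and
\begin{equation}\label{eq:bern}
|(y\cdot\nabla)^j\psi|\le|y|^j\psi\qquad(j\ge0,\ y\in\R^d).
\end{equation}

By scaling it suffices to take $r=1$. Write $s/(e^s-1)=\sum_{j\ge0}b_js^j$. Then $b_0=1$ and $\sum_{j\ge1}|b_j|=\frac32-\frac12\cot\frac12<1$. For $|y|\le1$ define
\[
\psi^y=\sum_{j\ge0}b_j\,(y\cdot\nabla)^j\psi .
\]
By \eqref{eq:bern}, the series converges uniformly and in $L^1$, and $\psi^y\ge0$. The terms with $j\ge1$ have integral zero, so $\|\psi^y\|_1=1$. Again by \eqref{eq:bern}, each term equals its Taylor series in the direction $y$, and the following double series converges absolutely:
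\[
\psi^y(\cdot+y)-\psi^y=\sum_{i\ge1}\sum_{j\ge0}\frac{b_j}{i!}(y\cdot\nabla)^{i+j}\psi=y\cdot\nabla\psi .
\]
Thus $y\cdot\nabla(\psi*f)=\psi^y*(f(\cdot+y)-f)$, and Young's inequality gives \eqref{eq:moll}.
\end{proof}

For a finite measure $\mu\ge0$ supported in $\overline B_r$, put
\[
N_\mu(f)=\int\|f(\cdot+y)-f\|_1\,d\mu(y),\qquad\varphi_\mu(\nu)=\int|y\cdot\nu|\,d\mu(y).
\]
Integrating \eqref{eq:moll} and the translation estimate in $BV$ against $\mu$ gives
\begin{equation}\label{eq:sandwich}
\TV_{\varphi_\mu}(\psi_r*f)\le N_\mu(f)\le\TV_{\varphi_\mu}(f).
\end{equation}
The first inequality holds for $f\in L^1$ and the second for $f\in BV$. For $\mu_\ep=\frac{C_G}{2\ep}G_\ep\,dy$ we have $N_{\mu_\ep}=\TV_\ep$ and $\varphi_{\mu_\ep}=|\cdot|$. In particular,
\begin{equation}\label{eq:sandwich2}
\TV(\psi_{R\ep}*f)\le\TV_\ep(f)\le\TV(f).
\end{equation}

\begin{lemma}\label{lem:trans}
For $f\in L^1(\R^d)$ and $r>0$,
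\[
\|f^\ep-f\|_1\le C\ep\TV_\ep(f),\qquad\TV(f^\ep)\le C\TV_\ep(f),\qquad\|\psi_r*f-f\|_1\le C(\ep+r)\TV_\ep(f).
\]
\end{lemma}
\begin{proof}
The function $\Delta(y)=\|f(\cdot+y)-f\|_1$ is subadditive. For $|y|\le r_0\ep/2$, average $\Delta(y)\le\Delta(z)+\Delta(y-z)$ over $|z|<r_0\ep/2$. Since $G\ge g_0$ on $B_{r_0}$, this gives $\Delta(y)\le C\ep\TV_\ep(f)$. Subadditivity then yields $\Delta(y)\le C(\ep+|y|)\TV_\ep(f)$ for every $y$. The three quantities are bounded by $\int G_\ep\Delta$, $\int|\nabla G_\ep|\Delta$ and $\int\psi_r\Delta$, respectively. The second bound uses $\int\nabla G_\ep=0$.
\end{proof}

The function $\psi_r*\chi$ is not binary and does not vanish outside $\Omega$. We now restore all the constraints.

\begin{proposition}\label{prop:down}
Let $\chi\in\U_0$ and $r=(R+\sqrt d)\eta$. Let $\mu$ be supported in $\overline B_r$, with $\varphi=\varphi_\mu$ admissible and $N_\mu(\chi)=\TV_\ep(\chi)$. (The choice $\mu=\mu_\ep$ is always possible.) For every $M\ge1$ there is $\tilde\chi\in\U$ such that
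\begin{equation}\label{eq:down}
\TV_\varphi(\tilde\chi)+M\|\tilde\chi-\chi\|_1\le(1+CM\eta)\TV_\ep(\chi),
\end{equation}
where $C$ does not depend on $\mu$ or $\chi$.
\end{proposition}
\begin{proof}
Put $T=\TV_\ep(\chi)$. If $T=0$, then $\chi=0$ and we take $\tilde\chi=0$. Otherwise, for $0<t<1$ let
\[
Y_t=\{\psi_r*\chi>t\},\qquad P(t)=\TV_\varphi(\one_{Y_t}),\qquad s(t)=\|\one_{Y_t}-\chi\|_1 .
\]
The coarea formula, \eqref{eq:sandwich} and Lemma \ref{lem:trans} give
\[
\int_0^1P(t)\,dt\le T,\qquad\int_0^1s(t)\,dt=\|\psi_r*\chi-\chi\|_1\le C\eta T .
\]
The second moment of $\psi$ gives $\psi_r*\chi\le Cr^2\dist(\cdot,\Omega)^{-2}$. Hence $Y_t\subset\{\dist(\cdot,\Omega)<l(t)\}$ with $l(t)=C\eta t^{-1/2}$, and $\int_0^1l(t)\,dt\le C\eta$.

Put $C_2=\max\{6C_1,2/l_0\}$. By the three integral bounds, there are a constant $C_3$ and a level $t$ such that
\begin{equation}\label{eq:level}
P(t)+2Ms(t)+C_2MT\,l(t)\le(1+C_3M\eta)T .
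\end{equation}
Suppose first that $M\le M_0:=1/(C_3\eta)$. Then $P(t)\le2T$ and $l(t)\le2/C_2\le l_0$. By Lemma \ref{lem:geo}(b), the set $Y=\Xi_{l(t)}Y_t$ lies in $\Omega$, and
\[
\TV_\varphi(\one_Y)+2M\|\one_Y-\chi\|_1\le P(t)+2Ms(t)+(1+2M)C_1l(t)P(t).
\]
The last term is at most $6C_1MT\,l(t)$. By \eqref{eq:level}, the right-hand side is at most $(1+C_3M\eta)T$.

If $|Y|\le\beta|\Omega|$, take $\tilde\chi=\one_Y$. Otherwise intersect $Y$ with the half-space $\{x_1<s\}$ that leaves volume $\beta|\Omega|$. This removes a volume of at most $\|\one_Y-\chi\|_1$, so the distance to $\chi$ at most doubles. By Lemma \ref{lem:geo}(a), it does not increase $\TV_\varphi$. This proves \eqref{eq:down} for $M\le M_0$.

For $M>M_0$ we use the design obtained for $M_0$, noting that $M_0\ge1$ for small $\eta$. The left-hand side of \eqref{eq:down} is then at most $2TM/M_0=2C_3M\eta T$.
\end{proof}

In the opposite direction we use randomized rounding \cite{RT}. It preserves cell averages in expectation, and this makes the error quadratic in $\tau$.

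\begin{proposition}\label{prop:up}
For every $\chi\in\U$ with $\TV(\chi)\le B$ there is $\chi_h\in\U_h$ with
\[
\|\chi_h-\chi\|_1\le Ch,\qquad\TV_\ep(\chi_h)\le\TV(\chi)+C(h+\tau^2).
\]
\end{proposition}
\begin{proof}
If $h=0$, take $\chi_h=\chi$. If $\int\chi\le h$, take $\chi_h=0$. Otherwise Lemma \ref{lem:geo}(a) gives a binary $\chi'\le\chi$ with $\int\chi'=\int\chi-h$ and $\TV(\chi')\le\TV(\chi)$. Let $\bar\chi=\Pi_h\chi'$, with value $\bar\chi_K$ on the cell $K$. Then
\begin{equation}\label{eq:var}
2\sum_K|K|\,\bar\chi_K(1-\bar\chi_K)=\|\bar\chi-\chi'\|_1\le Ch .
\end{equation}

Put $I(f)=\int(1-f)f^\ep$, so that $\TV_\ep(f)=C_GI(f)/\ep$ for binary $f$. The function $\chi'-\bar\chi$ has mean zero on every cell, and $|\nabla(\chi'+\bar\chi)^\ep|\le C/\ep$. Since $G$ is even,
\[
I(\bar\chi)-I(\chi')=\int(\chi'-\bar\chi)(\chi'+\bar\chi)^\ep\le\frac{Ch}\ep\|\chi'-\bar\chi\|_1\le\frac{Ch^2}{\ep}.
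\]

Let $Z$ be the random binary function that vanishes outside $\Omega$ and equals one on $K$ with probability $\bar\chi_K$, independently for different cells. The expectation of $(1-Z(x))Z(y)$ is zero if $x$ and $y$ lie in the same cell, and it is $(1-\bar\chi(x))\bar\chi(y)$ otherwise. Hence $\mathbb EI(Z)\le I(\bar\chi)$, and \eqref{eq:sandwich2} gives
\[
\mathbb E\TV_\ep(Z)\le\TV(\chi)+C\tau^2 .
\]

The random variables $\int Z$ and $\|Z-\chi'\|_1$ have means $\int\chi'$ and $\|\bar\chi-\chi'\|_1$. By \eqref{eq:var}, their variances are at most $\sum_K|K|^2\bar\chi_K(1-\bar\chi_K)\le Ch^{d+1}$. By Chebyshev's inequality, the event that neither exceeds its mean by more than $h$ has probability at least $1-Ch^{d-1}\ge1-Ch$. On this event, $Z\in\U_h$ and $\|Z-\chi\|_1\le Ch$. Since $\TV_\ep\ge0$, some outcome in the event satisfies $\TV_\ep(Z)\le(\TV(\chi)+C\tau^2)/(1-Ch)$.
\end{proof}

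\subsection{Estimates for the elastic term}
We measure the concentration of the exact state and adjoint state of a density $\theta$ by
\[
\omega_\theta(t)=t+\sup\Big\{\int_\Omega f\,\big(|\nabla u(\theta)|^2+|\nabla v(\theta)|^2\big):\ 0\le f\le1,\ \int_\Omega f\le t\Big\}.
\]
This function is nondecreasing. Replacing $f$ by $f/s$, and using H\"older's inequality with Lemma \ref{lem:meyers}, we find
\begin{equation}\label{eq:omega}
\omega_\theta(st)\le s\,\omega_\theta(t)\quad(s\ge1),\qquad\omega_\theta(t)\le t+Ct^\alpha .
\end{equation}
If both gradients are bounded, then $\omega_\theta(t)\le Ct$.

The next proof combines a coefficient perturbation argument, as in \cite{BDN}, with difference quotients; compare \cite{Sa}.

\begin{proposition}\label{prop:pde}
Let $\theta\in BV(\R^d)$ be a density with $\TV(\theta)\le B$. For every density $\theta'$,
\[
|J_h(\theta')-J(\theta)|+\|\Sigma_h(\theta')-\Sigma(\theta)\|_{L^2}^2\le C\omega_\theta\big(h+\|\theta'-\theta\|_{L^1(\Omega)}\big).
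\]
\end{proposition}
\begin{proof}
Write $u,v$ for the exact solutions for $\theta$, and $u',v'$ for those for $\theta'$. Put $\omega=\omega_\theta(h+\|\theta'-\theta\|_{L^1(\Omega)})$.

\emph{Step 1: change of coefficient.} For $w\in V$,
\[
a(\theta';u'-u,w)=\int_\Omega(\CC(\theta)-\CC(\theta'))e(u):e(w),
\]
and the same identity holds for $v$. Since $|\CC(\theta)-\CC(\theta')|\le C|\theta-\theta'|$, we get $\|u'-u\|_{H^1}^2+\|v'-v\|_{H^1}^2\le C\omega$. Taking $w=v'$ gives
\[
J(\theta')-J(\theta)=\int_\Omega(\CC(\theta)-\CC(\theta'))e(u):\big(e(v)+e(v'-v)\big).
\]
By the Cauchy--Schwarz inequality, $|J(\theta')-J(\theta)|\le C\omega$.

\emph{Step 2: translations.} We claim that
\begin{equation}\label{eq:besov}
\|\nabla u(\cdot+y)-\nabla u\|_{L^2(\R^d)}^2\le C\omega_\theta(t)\qquad(|y|\le t),
\end{equation}
and likewise for $v$. The layer $\Omega_s=\{x\in\Omega:\dist(x,\partial\Omega)<s\}$ has volume at most $Cs$. Choose a cutoff $0\le\zeta\le1$ that vanishes outside $\Omega\setminus\Omega_{2t}$, equals one on $\Omega\setminus\Omega_{3t}$, and satisfies $|\nabla\zeta|\le1/t$. Put $w=u(\cdot+y)-u$ on $\Omega\setminus\Omega_t$, and $\theta_y=\theta(\cdot+y)$.

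Both $\zeta^2w$ and $(\zeta^2w)(\cdot-y)$ have compact support in $\Omega$, so the load vanishes on them. Subtracting the two equations gives
\[
\int\CC(\theta_y)e(w):e(\zeta^2w)=\int(\CC(\theta)-\CC(\theta_y))e(u):e(\zeta^2w).
\]
Young's inequality and Korn's inequality for $\zeta w$ now yield
\[
\int\zeta^2|\nabla w|^2\le C\int|\nabla\zeta|^2|w|^2+C\int_\Omega|\theta_y-\theta|\,|\nabla u|^2 .
\]
For $x\in\Omega_{3t}\setminus\Omega_{2t}$, the segment $[x,x+y]$ lies in $\Omega_{4t}$. The first integral on the right is therefore at most $\int_{\Omega_{4t}}|\nabla u|^2\le\omega_\theta(Ct)$. The second is at most $\omega_\theta(Bt)$.

If $x\notin\Omega\setminus\Omega_{3t}$, then neither $x$ nor $x+y$ lies in $\Omega\setminus\Omega_{4t}$. These points contribute at most $4\int_{\Omega_{4t}}|\nabla u|^2$ to the left-hand side of \eqref{eq:besov}. The claim follows from \eqref{eq:omega}.

\emph{Step 3: discretization.} Put $u_h'=u_h(\theta')$ and $v_h'=v_h(\theta')$. C\'ea's lemma, Step 1, Lemma \ref{lem:SZ} and \eqref{eq:besov} give
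\[
\|u'-u_h'\|_{H^1}^2\le C\|u'-u\|_{H^1}^2+C\inf_{w_h\in V_h}\|u-w_h\|_{H^1}^2\le C\omega,
\]
and similarly for $v'$. By Galerkin orthogonality, $J(\theta')-J_h(\theta')=a(\theta';u'-u_h',v'-v_h')=O(\omega)$. Finally,
\[
\sigma_h(\theta')-\sigma_0(\theta)=\CC(\theta')e(u_h'-u)+(\CC(\theta')-\CC(\theta))e(u)
\]
has squared $L^2$ norm at most $C\omega$. The adjoint stress is treated in the same way.
\end{proof}

In particular, $J$ is continuous on $\U$ for the $L^1$ distance. The direct method then shows that $Q$ has a solution, as in \cite{AmBu,GY}.

\subsection{Relationships among the three problems}
The following comparison covers both $P_0$ and the discrete problems. It applies to all designs of bounded cost.

\begin{theorem}\label{thm:compare}
Let $B>0$.
\begin{enumerate}
\item[(a)] For every $\chi\in\U_h$ with $\TV_\ep(\chi)\le B$ and every $M\ge1$, there is $\tilde\chi\in\U$ with
\[
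F(\tilde\chi)+M\|\tilde\chi-\chi\|_1\le F_{h,\ep}(\chi)+C\big(\omega_{\chi^\ep}(\eta)+M\eta\big).
\]
\item[(b)] For every $\chi\in\U$ with $\TV(\chi)\le B$, there is $\chi_h\in\U_h$ with
\[
\|\chi_h-\chi\|_1\le Ch,\qquad F_{h,\ep}(\chi_h)\le F(\chi)+C\big(\omega_\chi(\eta)+\tau^2\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $\omega=\omega_{\chi^\ep}(\eta)$. By Lemma \ref{lem:trans}, $\TV(\chi^\ep)\le C$ and $\|\chi^\ep-\chi\|_1\le C\ep$. Apply Proposition \ref{prop:pde} twice with $\theta=\chi^\ep$: first with $\theta'=\theta$, and then without a mesh and with $\theta'=\tilde\chi$. By \eqref{eq:omega}, every $\tilde\chi\in\U$ satisfies
\[
J(\tilde\chi)\le J_h(\chi^\ep)+C_4\,\omega\,\big(1+\eta^{-1}\|\tilde\chi-\chi\|_1\big).
\]
Now choose $\tilde\chi$ by Proposition \ref{prop:down}, with $\mu=\mu_\ep$ and the weight $M'=1+(M+C_4\omega/\eta)/\bar\gamma$. Multiply \eqref{eq:down} by $\bar\gamma$ and add it to the last inequality. Since $M'\eta\le C(M\eta+\omega)$, the claim follows.

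(b) Take $\chi_h$ from Proposition \ref{prop:up}. Then $\|\chi_h^\ep-\chi\|_1\le\|\chi_h-\chi\|_1+\|\chi^\ep-\chi\|_1\le C\eta$. Apply Proposition \ref{prop:pde} with $\theta=\chi$ and $\theta'=\chi_h^\ep$, and note that $h\le\omega_\chi(\eta)$.
\end{proof}

A first consequence is $\Gamma$-convergence in the energy space, for both the weak and the strong topology on the stresses. We extend all functionals by $+\infty$ outside their admissible sets.

\begin{theorem}\label{thm:gamma}
Let $\ep_n\to0$ and $h_n/\ep_n\to0$, and write $\LL_n=\LL_{h_n,\ep_n}$.
\begin{enumerate}
\item[(a)] If $\sup_n\LL_n(\chi_n,\sigma_n,\varrho_n)<\infty$, then $(\chi_n)$ is precompact in $L^1$. If $\lambda>1/2$, then also $(\sigma_n,\varrho_n)$ is bounded in $L^2$.
\item[(b)] If $\chi_n\to\chi$ in $L^1$ and $(\sigma_n,\varrho_n)\rightharpoonup(\sigma,\varrho)$ in $L^2$, then $\liminf_n\LL_n(\chi_n,\sigma_n,\varrho_n)\ge\LL(\chi,\sigma,\varrho)$.
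\item[(c)] For $(\chi,\sigma,\varrho)\in\U\times S$ there are $\chi_n\to\chi$ in $L^1$ with $\LL_n(\chi_n,\sigma,\varrho)\to\LL(\chi,\sigma,\varrho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the energies are bounded. By \eqref{eq:split}, so are $F_{h_n,\ep_n}(\chi_n)$ and $\TV_{\ep_n}(\chi_n)$, and so are the stresses if $\lambda>1/2$. Theorem \ref{thm:compare}(a) with $M=\eta_n^{-1/2}$ gives $\tilde\chi_n\in\U$ such that
\[
\|\tilde\chi_n-\chi_n\|_1\to0,\qquad F(\tilde\chi_n)\le F_{h_n,\ep_n}(\chi_n)+o(1).
\]
Compactness in $BV$ proves (a).

In (b) we may assume that the energies are bounded. Then $\chi\in\U$ and $F(\chi)\le\liminf_nF_{h_n,\ep_n}(\chi_n)$. By Lemma \ref{lem:SZ}, every $w\in V$ is a strong limit of elements of $V_{h_n}$, so $(\sigma,\varrho)\in S$. Put $\theta_n=\chi_n^{\ep_n}$. Then $\theta_n\to\chi$ in $L^1$, and $\Sigma_{h_n}(\theta_n)\to\Sigma(\chi)$ in $L^2$ by Proposition \ref{prop:pde}. Therefore
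\[
A(\theta_n)^{1/2}\big((\sigma_n,\varrho_n)-\Sigma_{h_n}(\theta_n)\big)\rightharpoonup A(\chi)^{1/2}\big((\sigma,\varrho)-\Sigma(\chi)\big).
\]
The last two terms of \eqref{eq:split} are a fixed nonnegative quadratic form of this quantity. Its weak lower semicontinuity proves (b).

For (c), use Theorem \ref{thm:compare}(b) and $S\subset S_{h_n}$. The last convergence is now strong, which gives the upper limit. The lower limit follows from (b).
\end{proof}

\subsection{Convergence characterization}
We now state the main error estimate. Put
\[
\delta=\eta^\alpha+\tau^2=(\ep+h)^\alpha+(h/\ep)^2 .
\]

\begin{theorem}\label{thm:value}
For $h\ge0$ and $\ep>0$ with $\eta$ small,
\begin{equation}\label{eq:main}
-C\eta^\alpha\le m_{h,\ep}-m\le C(\eta^\alpha+\tau^2).
\end{equation}
More precisely, let $\chi^*$ minimize $F$, and let $\chi_h\in\U_h$ satisfy $F_{h,\ep}(\chi_h)\le m_{h,\ep}+\eta$. Then
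\begin{equation}\label{eq:main2}
-C\omega_{\chi_h^\ep}(\eta)\le m_{h,\ep}-m\le C\big(\omega_{\chi^*}(\eta)+\tau^2\big).
\end{equation}
Moreover, there is $\tilde\chi\in\U$ with $\|\tilde\chi-\chi_h\|_1\le C\eta$ and $F(\tilde\chi)\le m+C\delta$.
\end{theorem}
\begin{proof}
Comparison with the empty design bounds $\TV(\chi^*)$ and $\TV_\ep(\chi_h)$ in terms of the data. Theorem \ref{thm:compare} with $M=1$ gives \eqref{eq:main2}, and \eqref{eq:omega} then gives \eqref{eq:main}. With $M=\delta/\eta\ge1$, Theorem \ref{thm:compare}(a) and \eqref{eq:main} give
\[
F(\tilde\chi)+(\delta/\eta)\|\tilde\chi-\chi_h\|_1\le m+C\delta .
\]
Since $F(\tilde\chi)\ge m$, the last assertion follows.
\end{proof}

Thus $\ep=h^{2/(2+\alpha)}$ gives $|m_{h,\ep}-m|\le Ch^{2\alpha/(2+\alpha)}$. If, in addition, the exact states and adjoint states of $\chi^*$ and $\chi_h^\ep$ have uniformly bounded gradients, then \eqref{eq:main2} gives the rate $h^{2/3}$ for $\ep=h^{2/3}$.

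Since $\U_h$ is finite for $h>0$, each of its elements is a local minimizer in the topological sense. A convergence statement must therefore specify a radius. We call a design an \emph{$r$-local minimizer} if it minimizes the functional among admissible designs at $L^1$ distance less than $r$. Part (a) below is a quantitative form of the argument of Kohn and Sternberg \cite{KS}. Its constants may also depend on $\chi^*$ and $r$.

\begin{theorem}\label{thm:local}
Let $r>0$.
\begin{enumerate}
\item[(a)] Let $\chi^*\in\U$, and let $\Phi\ge0$ be nondecreasing with
\[
F(\chi)\ge F(\chi^*)+\Phi(\|\chi-\chi^*\|_1)\qquad\text{for all }\chi\in\U\text{ with }\|\chi-\chi^*\|_1\le2r .
\]
For $h>0$ and small $\delta$, let $\chi_h$ minimize $F_{h,\ep}$ over $\{\chi\in\U_h:\|\chi-\chi^*\|_1\le r\}$. Then
\begin{gather*}
|F_{h,\ep}(\chi_h)-F(\chi^*)|+\Phi\big((\|\chi_h-\chi^*\|_1-C\eta)_+\big)\le C\delta,\\
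\|\Sigma_h(\chi_h^\ep)-\Sigma(\chi^*)\|_{L^2}^2\le C\big(\eta+\|\chi_h-\chi^*\|_1\big)^\alpha .
\end{gather*}
\item[(b)] Let $\ep_n\to0$ and $h_n/\ep_n\to0$. Let $\chi_n$ be $r$-local minimizers of $F_{h_n,\ep_n}$ with bounded values. Then $(\chi_n)$ is precompact in $L^1$, and every accumulation point is an $r$-local minimizer of $F$. The values converge along the corresponding subsequence.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{thm:compare}(b), the set over which we minimize is nonempty and $F_{h,\ep}(\chi_h)\le F(\chi^*)+C\delta$. In particular, $\TV_\ep(\chi_h)$ is bounded. Theorem \ref{thm:compare}(a) with $M=\delta/\eta$ gives
\[
F(\tilde\chi)+(\delta/\eta)\|\tilde\chi-\chi_h\|_1\le F_{h,\ep}(\chi_h)+C\delta\le F(\chi^*)+C\delta .
\]
As $F$ is bounded below, $\|\tilde\chi-\chi_h\|_1\le C\eta/\delta\le C\eta^{1-\alpha}\le r$. Hence $F(\tilde\chi)\ge F(\chi^*)+\Phi(\|\tilde\chi-\chi^*\|_1)$. Inserting this in the last display, we obtain
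\[
F_{h,\ep}(\chi_h)\ge F(\chi^*)-C\delta,\qquad\|\tilde\chi-\chi_h\|_1\le C\eta,\qquad\Phi(\|\tilde\chi-\chi^*\|_1)\le C\delta .
\]
This proves the first estimate. The second is Proposition \ref{prop:pde} with $\theta=\chi^*$.

(b) Precompactness follows from Theorem \ref{thm:gamma}. Let $\chi_n\to\chi$ along a subsequence, and let $\chi'\in\U$ satisfy $\|\chi'-\chi\|_1<r$. The approximations of $\chi'$ from Theorem \ref{thm:compare}(b) are eventually at distance less than $r$ from $\chi_n$. Therefore
\[
F(\chi)\le\liminf_nF_{h_n,\ep_n}(\chi_n)\le\limsup_nF_{h_n,\ep_n}(\chi_n)\le F(\chi').
\]
The choice $\chi'=\chi$ gives convergence of the values.
\end{proof}

If $\chi^*$ is a strict local minimizer and $r$ is small, compactness and lower semicontinuity provide a function $\Phi$ that is positive on $(0,2r]$. Then $\chi_h\to\chi^*$ as $\delta\to0$, and $\chi_h$ is eventually an $r/2$-local minimizer. Under quadratic growth, $\Phi(s)=cs^2$, we obtain $\|\chi_h-\chi^*\|_1\le C(\eta^{\alpha/2}+h/\ep)$.

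\section{Sharpness of the estimates}\label{sec:sharp}

In the first two subsections, $h>0$ and $\overline\Omega$ is a union of cubes of the grid $h\Z^d$.

\subsection{The limit problem on Cartesian grids}
Let $\Lambda(x)=\prod_i(1-|x_i|)_+$. Then $\sum_k\Lambda(x-k)=1$ and $\sum_k\Lambda(x-k)k=x$, where $k$ runs over $\Z^d$. For $0<\tau<\infty$ put
\[
c_k=\int G(z)\Lambda(z/\tau-k)\,dz,\qquad\varphi_\tau(\nu)=\frac{C_G\tau}2\sum_kc_k|k\cdot\nu| .
\]
Set also $\varphi_0(\nu)=|\nu|$ and $\varphi_\infty(\nu)=\sum_i|\nu_i|$. Let $F^\tau$ and $\LL^\tau$ be $F$ and $\LL$ with $\TV$ replaced by $\TV_{\varphi_\tau}$, and let $m^\tau=\min_\U F^\tau$.

If $f$ is constant on grid cubes, then $y\mapsto\|f(\cdot+y)-f\|_1$ is multilinear on each grid cube. It therefore equals $\sum_k\Lambda(y/h-k)\|f(\cdot+hk)-f\|_1$. For such $f$,
\begin{equation}\label{eq:lattice}
\TV_\ep(f)=N_\mu(f),\qquad\text{where }\mu=\frac{C_G}{2\ep}\sum_kc_k\,\delta_{hk}.
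\end{equation}
Here $\delta_{hk}$ is a Dirac mass. The measure $\mu$ is supported in the ball of radius $R\ep+\sqrt d\,h$, and $\varphi_\mu=\varphi_\tau$.

For a unit vector $\nu$, define
\[
b_\nu(x,t)=\sum_k\Lambda(x-k)\,|t+(k-x)\cdot\nu|-|t| .
\]
This function is continuous in $(\nu,x,t)$ and $\Z^d$-periodic in $x$. It takes values in $[0,\sqrt d]$ and vanishes for $|t|\ge\sqrt d$. By the definition of $C_G$,
\begin{equation}\label{eq:excess}
\varphi_\tau(\nu)-1=\frac{C_G\tau}2\int G(z)\,b_\nu(z/\tau,z\cdot\nu/\tau)\,dz .
\end{equation}

\begin{lemma}\label{lem:phi}
The norms $\varphi_\tau$ are admissible, and their restrictions to the unit sphere depend continuously on $\tau\in[0,\infty]$ in the uniform norm. For $|\nu|=1$ we have $0\le\varphi_\tau(\nu)-1\le C\tau^2$. If $\tau>0$, then $\varphi_\tau(\nu)=1$ exactly for $\nu\in\{\pm e_1,\dots,\pm e_d\}$.
\end{lemma}
\begin{proof}
The integrand in \eqref{eq:excess} is nonnegative, bounded, and supported in a slab of width $2\sqrt d\,\tau$. This gives the two-sided bound.

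For $x$ in the interior of a unit grid cube, $b_\nu(x,x\cdot\nu)>0$ if and only if $k\cdot\nu$ takes both signs at the vertices of the cube. This never happens for $\nu=\pm e_i$. If $\nu_i\nu_j\ne0$ with $i\ne j$, it happens on a cube that has $0$, $\operatorname{sgn}(\nu_i)e_i$ and $-\operatorname{sgn}(\nu_j)e_j$ among its vertices. Since $G>0$ near the origin, the equality cases follow. The triangle inequality then gives $\varphi_\tau\le\varphi_\infty\le\sqrt d\,|\cdot|$.

Continuity is clear for $0<\tau<\infty$, and at $\tau=0$ it follows from the bound. For $\tau>R$, only $k\in\{-1,0,1\}^d$ contribute. As $\tau\to\infty$, we have $\tau c_{\pm e_i}\to\int G(z)(z_i)_+\,dz=1/C_G$, whereas $c_k=O(\tau^{-2})$ if $k$ has at least two nonzero entries. Hence $\varphi_\tau\to\varphi_\infty$.
\end{proof}

\begin{theorem}\label{thm:grid}
On Cartesian grids, uniformly in the ratio $h/\ep$,
\begin{equation}\label{eq:grid}
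|m_{h,\ep}-m^{h/\ep}|\le C\eta^\alpha .
\end{equation}
If $h_n,\ep_n\to0$ and $h_n/\ep_n\to\tau\in[0,\infty]$, then the conclusions of Theorem \ref{thm:gamma} hold with $\LL^\tau$ in place of $\LL$. Consequently, for $h_n,\ep_n\to0$, the functionals $\LL_{h_n,\ep_n}$ $\Gamma$-converge to $\LL$ if and only if $h_n/\ep_n\to0$.
\end{theorem}
\begin{proof}
Let $\mu$ be as in \eqref{eq:lattice}. Proposition \ref{prop:down} applies to this measure and to every $\chi\in\U_h$. The proof of Theorem \ref{thm:compare}(a) therefore gives the same statement with $F^{h/\ep}$ in place of $F$.

For the converse, let $\chi\in\U$ with $\TV(\chi)\le B$, let $M'\ge1$, and put $\bar\chi=\Pi_h\chi$. Averaging over grid cubes commutes with lattice translations and is a contraction in $L^1$. With \eqref{eq:sandwich}, this gives $N_\mu(\bar\chi)\le N_\mu(\chi)\le\TV_{\varphi_\mu}(\chi)$. By the layer cake formula, some set $Y=\{\bar\chi>t\}$ with $0<t<1$ satisfies
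\[
N_\mu(\one_Y)+2M'\|\one_Y-\chi\|_1\le N_\mu(\bar\chi)+2M'\|\bar\chi-\chi\|_1\le\TV_{\varphi_\mu}(\chi)+CM'h .
\]
If $|Y|>\beta|\Omega|$, intersect $Y$ with $\{x_1<s\}$, where $s\in h\Z$ is the largest value that restores the constraint. This removes a volume of at most $\|\one_Y-\chi\|_1+Ch$.

The cut does not increase $N_\mu$. Indeed, $\|\one_Y(\cdot+y)-\one_Y\|_1$ is the integral, over the progressions $x+\Z y$, of twice the number of maximal runs of points of $Y$. Intersection with a half-space cannot increase this number. We have thus found $\chi_h\in\U_h$ with
\[
\TV_\ep(\chi_h)+M'\|\chi_h-\chi\|_1\le\TV_{\varphi_\mu}(\chi)+CM'h .
\]
Proposition \ref{prop:pde} and \eqref{eq:omega} give $J_h(\chi_h^\ep)\le J(\chi)+C_5\eta^\alpha(1+\eta^{-1}\|\chi_h-\chi\|_1)$. For $M\ge1$, the choice $M'=1+(M+C_5\eta^{\alpha-1})/\bar\gamma$ yields
\[
F_{h,\ep}(\chi_h)+M\|\chi_h-\chi\|_1\le F^{h/\ep}(\chi)+C(\eta^\alpha+M\eta).
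\]

The two comparisons with $M=1$, applied to minimizers, give \eqref{eq:grid}. With $M=\eta_n^{-1/2}$ they take the place of Theorem \ref{thm:compare} in the proof of Theorem \ref{thm:gamma}, since $\varphi_{h_n/\ep_n}\to\varphi_\tau$ uniformly on the sphere. Finally, if $h_n/\ep_n\not\to0$, then a subsequence has the $\Gamma$-limit $\LL^\tau$ for some $\tau>0$. By Lemma \ref{lem:phi}, $\LL^\tau$ differs from $\LL$ when the design is a small ball.
\end{proof}

The March 2026 version of \cite{GY} states $\Gamma$-convergence for every sequence $\ep_n\to0$. Theorem \ref{thm:grid} shows that, in the present setting, the condition $h_n/\ep_n\to0$ has to be added.

\subsection{The exact mesh error}
Put $g=\int_{\R^{d-1}}G(z',0)\,dz'$. For a unit vector $\nu$, define
\[
\Theta(\nu)=\begin{cases}1-|n|^{-2}&\text{if }\Z^d\cap\R\nu=\Z n\text{ with }n\ne0,\\ 1&\text{if }\Z^d\cap\R\nu=\{0\}.\end{cases}
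\]
The function $\Theta$ vanishes only at $\pm e_1,\dots,\pm e_d$. It is lower semicontinuous, because $\{\Theta\le s\}$ is finite for each $s<1$.

\begin{lemma}\label{lem:expand}
If $\tau_j\downarrow0$ and the unit vectors $\nu_j$ converge to $\nu$, then
\[
\liminf_j\frac{\varphi_{\tau_j}(\nu_j)-1}{\tau_j^2}\ge\frac{C_Gg}{12}\,\Theta(\nu).
\]
If $\nu_j=\nu$ for all $j$, then the limit exists and equality holds.
\end{lemma}
\begin{proof}
Put $\Psi_\nu(x)=\int_\R b_\nu(x+t\nu,t)\,dt$. This function is jointly continuous in $\nu$ and $x\in\mathbb T^d=\R^d/\Z^d$. Substitute $z=z'+\tau t\nu$ with $z'\in\nu^\perp$ in \eqref{eq:excess}. Since $G$ is Lipschitz and has compact support, we obtain, uniformly in $\nu$,
\begin{equation}\label{eq:twoscale}
\frac{\varphi_\tau(\nu)-1}{\tau^2}=\frac{C_G}2\int_{\nu^\perp}G(z')\Psi_\nu(z'/\tau)\,dz'+O(\tau).
\end{equation}

We compute the Fourier coefficients of $\Psi_\nu$ at $\xi\in\Z^d\cap\R\nu$. A change of variables gives
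\[
\widehat\Psi_\nu(\xi)=\int_{[0,1]^d}e^{-2\pi i\xi\cdot x}\int_\R b_\nu(x,t)\,e^{2\pi it\,\xi\cdot\nu}\,dt\,dx .
\]
In the sense of distributions,
\[
\partial_t^2b_\nu(x,\cdot)=2\sum_k\Lambda(x-k)\,\delta_{(x-k)\cdot\nu}-2\delta_0 .
\]
Testing with $t^2/2$ gives, for $x\in[0,1]^d$,
\[
\int_\R b_\nu(x,t)\,dt=\sum_k\Lambda(x-k)\big((x-k)\cdot\nu\big)^2=\sum_i\nu_i^2x_i(1-x_i).
\]
For $\xi\ne0$ we test with $e^{2\pi it\,\xi\cdot\nu}$. Since $(\xi\cdot\nu)\nu=\xi$ and $\xi\cdot k\in\Z$, the inner integral in $\widehat\Psi_\nu(\xi)$ equals $(1-e^{2\pi i\xi\cdot x})/(2\pi^2|\xi|^2)$. Hence
\[
\widehat\Psi_\nu(0)=\frac16,\qquad\widehat\Psi_\nu(\xi)=-\frac1{2\pi^2|\xi|^2}\quad(0\ne\xi\in\Z^d\cap\R\nu).
\]

Let $\mathsf p_j$ be the image on $\mathbb T^d$ of the measure $G\,dz'$ on $\nu_j^\perp$ under $z'\mapsto z'/\tau_j$. It has mass $g$. The integral $\int e^{2\pi i\xi\cdot x}\,d\mathsf p_j$ is the Fourier transform of the radial function $G(\cdot,0)$ at a frequency of length $|\xi-(\xi\cdot\nu_j)\nu_j|/\tau_j$. By the Riemann--Lebesgue lemma, it tends to zero if $\xi\notin\R\nu$.

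Let $\mathsf p$ be any weak limit of a subsequence of $(\mathsf p_j)$. Along that subsequence, $\int\Psi_{\nu_j}\,d\mathsf p_j\to\int\Psi_\nu\,d\mathsf p$. Approximating $\Psi_\nu$ uniformly by its Fej\'er means, we get
\[
\int\Psi_\nu\,d\mathsf p=\frac g6-\sum_{0\ne\xi\in\Z^d\cap\R\nu}\frac1{2\pi^2|\xi|^2}\int e^{2\pi i\xi\cdot x}\,d\mathsf p\ \ge\ \frac g6\,\Theta(\nu).
\]
Here we used that each integral in the sum has modulus at most $g$, and that $\sum_{j\ne0}j^{-2}=\pi^2/3$. If $\nu_j=\nu$, each of these integrals equals $g$, and equality holds. The lemma follows from \eqref{eq:twoscale}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\nu_\chi=D\chi/|D\chi|$ and
\[
c_*=\frac{\gamma g}{12}\min\Big\{\int\Theta(\nu_\chi)\,d|D\chi|:\ \chi\in\U,\ F(\chi)=m\Big\}.
\]
The minimum is attained, and $(m^\tau-m)/\tau^2\to c_*$ as $\tau\to0$. Thus, on Cartesian grids,
\[
m_{h,\ep}-m=(c_*+o(1))\Big(\frac h\ep\Big)^2+O(\ep^\alpha)\qquad\text{as }h/\ep\to0 .
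\]
We have $c_*>0$ unless some minimizer of $F$ has almost all its normals parallel to the coordinate axes (this includes the empty design). If $c_*>0$, then for every ratio $h/\ep$,
\begin{equation}\label{eq:lower}
m_{h,\ep}-m\ge c\min\{(h/\ep)^2,1\}-C\eta^\alpha,\qquad c>0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\chi$ minimize $F$. Then $m^\tau-m\le\bar\gamma\int(\varphi_\tau(\nu_\chi)-1)\,d|D\chi|$. Lemmas \ref{lem:phi} and \ref{lem:expand} and dominated convergence give
\begin{equation}\label{eq:limsup}
\limsup_{\tau\to0}\frac{m^\tau-m}{\tau^2}\le\frac{\gamma g}{12}\int\Theta(\nu_\chi)\,d|D\chi| .
\end{equation}

Let $\tau_j\to0$ realize the lower limit, and let $\chi_j$ minimize $F^{\tau_j}$. Then $F(\chi_j)\le m^{\tau_j}\to m$. A subsequence therefore converges in $L^1$ to a minimizer $\chi^*$ of $F$. Since $J$ is continuous, $\TV(\chi_j)\to\TV(\chi^*)$. By Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP},
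\[
\int f(\nu_{\chi_j})\,d|D\chi_j|\to\int f(\nu_{\chi^*})\,d|D\chi^*|
\]
for every continuous function $f$ on the sphere.

Suppose that $f<C_Gg\Theta/12$ everywhere. By Lemma \ref{lem:expand} and compactness of the sphere, $\varphi_{\tau_j}-1\ge\tau_j^2f$ for large $j$. Hence
\[
\frac{m^{\tau_j}-m}{\tau_j^2}\ge\frac{F^{\tau_j}(\chi_j)-F(\chi_j)}{\tau_j^2}\ge\bar\gamma\int f(\nu_{\chi_j})\,d|D\chi_j| .
\]
Let $j\to\infty$, and then let $f$ increase to $C_Gg\Theta/12$, which is possible by lower semicontinuity. This shows that the lower limit is at least $\frac{\gamma g}{12}\int\Theta(\nu_{\chi^*})\,d|D\chi^*|$. Together with \eqref{eq:limsup}, it proves that $\chi^*$ attains the minimum and that the limit is $c_*$. The expansion follows from \eqref{eq:grid}, and the criterion for $c_*>0$ follows from the zero set of $\Theta$.

Suppose that $m^\tau=m$ for some $\tau\in(0,\infty]$. A minimizer $\chi$ of $F^\tau$ then also minimizes $F$, and $\TV_{\varphi_\tau}(\chi)=\TV(\chi)$. By Lemma \ref{lem:phi}, this forces $c_*=0$. So if $c_*>0$, the continuous function $\tau\mapsto m^\tau-m$ is positive on $(0,\infty]$ and asymptotic to $c_*\tau^2$ at zero. With \eqref{eq:grid}, this gives \eqref{eq:lower}.
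\end{proof}

\subsection{Two examples}
The first example shows that $c_*>0$ does occur. Hence the term $(h/\ep)^2$ in Theorem \ref{thm:value} cannot be improved.

\begin{example}
Let $\Omega=(0,1)^d$, $\Gamma_D=\partial\Omega\cap\{x_1=0\}$ and $E_0=\mathrm{Id}$. Let $q_{\rm in}=q_{\rm out}$ equal $e_1$ on $\{x_1=1\}$ and zero elsewhere. Let $\beta<1$ be the volume of the inscribed ball. Take $E_{\min}=1$ and $E_{\max}=1+\kappa$, where $0<\kappa<\beta^{-1/d}-1$, and choose $\gamma$ so that $2d\bar\gamma=\kappa\beta^{1/d}$.

Test the primal energy principle with the displacement $x_1e_1$, and the complementary one with the stress $e_1\otimes e_1$. For a design $\chi\in\U$ of volume $s$ this gives
\[
1-\kappa s\le J(\chi)\le1-\frac{\kappa s}{1+\kappa}.
\]
If almost all normals of $\chi$ are parallel to the axes, Wulff's inequality gives $\TV(\chi)=\TV_{\varphi_\infty}(\chi)\ge2d\,s^{1-1/d}\ge2d\,s\beta^{-1/d}$. Hence $F(\chi)\ge1$. The inscribed ball has perimeter $2d\beta$, so its cost is at most
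\[
1-\kappa\beta\Big(\frac1{1+\kappa}-\beta^{1/d}\Big)<1 .
\]
Thus $c_*>0$. The objective depends continuously on $q_{\rm out}$, uniformly in $\chi$. The same conclusion therefore holds for the non-self-adjoint problems with $q_{\rm out}$ close to $q_{\rm in}$.
\end{example}

The second example concerns $P_0$ with an inactive volume constraint. It shows that the term $\omega_{\chi^*}(\eta)$ in \eqref{eq:main2} is attained as well.

\begin{example}
Let $h=0$, $\beta=1$, $\Omega=\{1<|x|<2\}$, $\Gamma_D=\{|x|=1\}$, $E_0=\mathrm{Id}$ and $E_{\min}<E_{\max}$. Put $\bar u=x-|x|^{-d}x$ and $\ell_{\rm in}=\ell_{\rm out}=a(\one_\Omega;\bar u,\cdot)$. This load is a constant normal traction on the outer sphere. Since $\dv\bar u=d$, the strain $|e(\bar u)|$ is bounded below. For every density $\theta$,
\[
J(\theta)\ge2\ell_{\rm in}(\bar u)-a(\theta;\bar u,\bar u)\ge J(\one_\Omega)+(E_{\max}-E_{\min})\int_\Omega(1-\theta)|e(\bar u)|^2 .
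\]

Choose $X\in C_c^\infty(\R^d)^d$ with $|X|\le1$ that equals the outer normal on $\partial\Omega$. For $\chi\in\U_0$ put $s=\int_\Omega(1-\chi)$. Testing the total variation with $X$, and using \eqref{eq:sandwich2}, gives
\[
\TV(\chi)\ge\TV(\one_\Omega)-Cs,\qquad\TV_\ep(\chi)\ge\int(\psi_{R\ep}*\chi)\dv X\ge\TV(\one_\Omega)-C(s+\ep).
\]
Moreover, $\int_\Omega(1-\chi^\ep)\ge s$, and $1-\chi^\ep\ge c>0$ on the layer $\Omega_{r_0\ep/2}$. Hence $s+\ep\le C\int_\Omega(1-\chi^\ep)|e(\bar u)|^2$. None of these constants depends on $\gamma$. For small $\gamma$ it follows that $\chi^*=\one_\Omega$ minimizes $F$, and that
\[
m_{0,\ep}-m\ge c\int_{\Omega_{r_0\ep/2}}|e(\bar u)|^2\ge c'\ep .
\]
As $\nabla\bar u$ is bounded, \eqref{eq:main2} gives the matching upper bound $C\ep$.

For $h=0$, the proof of \eqref{eq:main2} is valid for arbitrary loads in $V^*$, because Step 2 of Proposition \ref{prop:pde} is not needed. If such loads are allowed, we may take $\bar u=(|x|-1)^{(1+\alpha')/2}x/|x|$ with any $\alpha'\in(0,1)$. Then $|e(\bar u)|^2=|\nabla\bar u|^2$ is comparable to $(|x|-1)^{\alpha'-1}$. The same argument shows that $m_{0,\ep}-m$ and $\omega_{\chi^*}(\ep)$ are both comparable to $\ep^{\alpha'}$.
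\end{example}

\section{Conclusion}\label{sec:conclusion}

We have shown that the penalty method of \cite{GY} approximates the optimal value of the compliant mechanism problem with an error $O((\ep+h)^\alpha+(h/\ep)^2)$, and we have proved corresponding estimates for local minimizers. On Cartesian grids the second term has an explicit coefficient, and the kernel must cover a growing number of cells for the intended problem to be the $\Gamma$-limit. Apart from the examples, the proofs use only that $A$ is positive and Lipschitz on $[0,1]$. They therefore also cover the generalized material interpolation functions of \cite{GY}.

Three questions remain open. First, the exponent $\alpha$ depends on the contrast $E_{\max}/E_{\min}$ and may be small. We do not know whether, for boundary loads, optimality of the design forces a rate that is independent of the contrast. Second, the two error terms are attained in different examples, so we do not claim that the balanced rate in $h$ is optimal for a single problem. Third, our estimates concern minimizers and $r$-local minimizers, and it remains to determine when the projected gradient algorithm of \cite{GY} reaches such a design.

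\begin{thebibliography}{99}

\bibitem{AlBe} G. Alberti and G. Bellettini, \emph{A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies}, European J. Appl. Math. 9 (1998), 261--284.

\bibitem{ABC} R. Alicandro, A. Braides and M. Cicalese, \emph{Phase and anti-phase boundaries in binary discrete systems: a variational viewpoint}, Netw. Heterog. Media 1 (2006), 85--107.

\bibitem{AmBu} L. Ambrosio and G. Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations 1 (1993), 55--69.

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BDN} A. Bonito, R. A. DeVore and R. H. Nochetto, \emph{Adaptive finite element methods for elliptic problems with discontinuous coefficients}, SIAM J. Numer. Anal. 51 (2013), 3106--3134.

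\bibitem{BC} A. Braides and A. Chambolle, \emph{Ising systems, measures on the sphere, and zonoids}, arXiv:2305.11054.

\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory 4 (2014), 675--714.

\bibitem{CC} C. Caillaud and A. Chambolle, \emph{Error estimates for finite differences approximations of the total variation}, IMA J. Numer. Anal. 43 (2023), 692--736.

\bibitem{CGL} A. Chambolle, A. Giacomini and L. Lussardi, \emph{Continuous limits of discrete perimeters}, M2AN Math. Model. Numer. Anal. 44 (2010), 207--230.

\bibitem{DM} O. Dom\'inguez and M. Milman, \emph{Quantitative $\Gamma$-convergence: a variational extrapolation framework}, arXiv:2610.06645.

\bibitem{EO} S. Esedo\u{g}lu and F. Otto, \emph{Threshold dynamics for networks with arbitrary surface tensions}, Comm. Pure Appl. Math. 68 (2015), 808--864.

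\bibitem{GMT} N. Garc\'ia Trillos, R. Murray and M. Thorpe, \emph{From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds}, Arch. Ration. Mech. Anal. 244 (2022), 541--598; arXiv:2004.09304.

\bibitem{Gi} M. Giaquinta, \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}, Princeton University Press, 1983.

\bibitem{GY} W. Gong and Y. Ye, \emph{A penalty method for non-self-adjoint topology optimization}, arXiv:2603.00962.

\bibitem{HMW} R. Herzog, C. Meyer and G. Wachsmuth, \emph{Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions}, J. Math. Anal. Appl. 382 (2011), 802--813.

\bibitem{KS} R. V. Kohn and P. Sternberg, \emph{Local minimisers and singular perturbations}, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989), 69--84.

\bibitem{Ma} F. Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.

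\bibitem{Me} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963), 189--206.

\bibitem{Pa} I. P. A. Papadopoulos, \emph{Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity}, arXiv:2211.04249.

\bibitem{PS} I. P. A. Papadopoulos and E. S\"uli, \emph{Numerical analysis of a topology optimization problem for Stokes flow}, arXiv:2102.10408.

\bibitem{Po} A. C. Ponce, \emph{A new approach to Sobolev spaces and connections to $\Gamma$-convergence}, Calc. Var. Partial Differential Equations 19 (2004), 229--255.

\bibitem{RT} P. Raghavan and C. D. Thompson, \emph{Randomized rounding: a technique for provably good algorithms and algorithmic proofs}, Combinatorica 7 (1987), 365--374.

\bibitem{Sa} G. Savar\'e, \emph{Regularity results for elliptic equations in Lipschitz domains}, J. Funct. Anal. 152 (1998), 176--201.

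\bibitem{SM} A. Schiemann and P. Manns, \emph{Discretization of total variation in optimization with integrality constraints}, arXiv:2403.08346.

\bibitem{SZ} L. R. Scott and S. Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. 54 (1990), 483--493.

\bibitem{SW} P. Shi and S. Wright, \emph{Higher integrability of the gradient in linear elasticity}, Math. Ann. 299 (1994), 435--448.

\end{thebibliography}

\end{document}
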